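# GENERIC STABILITY OF SEMI-INFINITE VECTOR OPTIMIZATION PROBLEMS WITH BOUNDED OBJECTIVES ON NONCOMPACT POLISH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study semi-infinite vector optimization problems with bounded cone-continuous objectives on a complete separable metric space $A$, under uniform perturbations of all data. When $A$ is not compact, we assume that the constraint cone has an interior point along which the right-hand side may be shifted. We prove that a generic problem is solvable, and that its weakly efficient set is the limit of the approximate solution sets of nearby problems. If $A$ is $\sigma$-compact, the exact solution sets converge too, so a generic problem is essential. In the class of all lower semicontinuous, or all continuous, constraints the convergence holds in the Hausdorff distance, even for infinite-dimensional objectives. For convex $A$, a separable objective space and naturally quasiconvex constraints we obtain exact criteria. Essentiality is generic if and only if $A$ is $\sigma$-compact. Continuity of the solution mapping is generic if and only if, in addition, $A$ is compact or the dual ordering cone has a norm compact base.

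**Key words:** *generic stability, semi-infinite vector optimization, essential solution, Hausdorff continuity, $\sigma$-compactness*

**Mathematics Subject Classification:** *90C29; 90C34; 49K40*

## 1 Introduction

A semi-infinite vector optimization problem has several, possibly infinitely many, criteria and an infinite family of constraints. Its data are rarely known exactly, so one asks which solutions survive small perturbations. Such solutions are called essential, and a problem is essential if all its solutions are.

Yu [16] studied essential weakly efficient solutions of multiobjective problems, and Xiang and Zhou [15] studied essential sets of efficient solutions. Long et al. [10] treated set-valued objectives. Fan et al. [5] proved the density of stable convex semi-infinite vector problems in Euclidean spaces. The work closest to ours is that of Long, Peng, Sun and Li [11]. They consider a compact convex domain, cone-continuous objectives with values in a Banach space, and naturally quasiconvex constraints. Their main result [11, Theorem 4.8 and Corollary 4.9] states that the problems in a dense $G_\delta$ set are essential and are continuity points of the weakly efficient solution mapping. The argument rests on Fort's theorem [6], which needs an upper semicontinuous mapping with compact values.

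Less is known on noncompact domains. Fan et al. [4] and Nghi et al. [12] gave conditions for semicontinuity at a given problem. Zaslavski [17] obtained a generic property of minimal values when closed bounded sets are compact. Rocca [14] proved that a generic cone-convex problem on a Banach space is well-posed at some efficient point. For scalar problems, generic well-posedness without compactness is classical; see Revalski [13] and Ioffe et al. [8]. These well-posedness results control one solution, whereas essentiality concerns all solutions.

This raises the question of how much compactness generic stability needs. We answer it for bounded objectives on a complete separable metric space $A$, assuming for noncompact $A$ that the right-hand side can be shifted along an interior point of the constraint cone. Then $\sigma$-compactness of $A$ suffices for generic essentiality. If the objective space is separable, it is also necessary, both for the class of all lower semicontinuous constraints and for the class used in [11]. For approximate solutions no compactness is needed. Fort's theorem does not apply here: solution sets may be empty or noncompact, and upper semicontinuity may fail on an open set of problems.

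Section 2 fixes the notation. Section 3 treats feasible sets and proves our main tool: every countable bounded subset of the objective space is dominated by a nearby, uniformly incomparable set. Section 4 contains the stability theorems and their converses.

## 2 Preliminaries

Throughout, $A$ is a nonempty complete separable metric space, $T$ is a nonempty compact Hausdorff space, and $Y,Z$ are real Banach spaces. They are ordered by closed convex cones $C\subset Y$ and $K\subset Z$, with $\operatorname{int}C\ne\emptyset$ and $C\neq Y$. Saying that $A$ is convex means that it is a convex subset of a normed space, with the induced metric. We consider

$$\text{(SIVP)}\qquad \operatorname{Min}_C f(x)\quad\text{s.t.}\quad g(x,t)\le_K b(t)\ \ (t\in T),\quad x\in A .$$

Fix $e\in Y$ such that the closed unit ball centered at $e$ lies in $C$. Put

$$\Lambda=\{\ell\in Y^*:\ell\ge0\text{ on }C,\ \ell(e)=1\},\qquad p(y)=\max_{\ell\in\Lambda}\ell(y),\qquad |y|_e=\max\{p(y),p(-y)\}.$$

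The set $\Lambda$ is a weak* compact base of the dual cone and lies in the dual unit ball. It is norm compact if $\dim Y<\infty$ or $C$ is polyhedral. The function $p$ is the Gerstewitz functional [7]. It is sublinear and $C$-monotone, $|y|_e\le\|y\|$, and

$$p(y+se)=p(y)+s,\qquad p(y)\le0\iff y\in-C,\qquad p(y)<0\iff y\in-\operatorname{int}C .$$

**Definition 2.1.** A map $h:A\to Z$ is *$K$-lower semicontinuous* if, for each $x_0\in A$ and each neighborhood $V$ of $0$, we have $h(x)\in h(x_0)+V+K$ for all $x$ near $x_0$. A map $f:A\to Y$ is *$C$-continuous* if $f$ and $-f$ are $C$-lower semicontinuous. Equivalently, $f$ is continuous for the seminorm $|\cdot|_e$.

Let $\mathcal F$ be the Banach space of bounded $C$-continuous maps, with $\|f\|_\infty=\sup_A\|f(x)\|$. Let $\Sigma$ consist of all pairs $\sigma=(g,b)$ such that every $g(\cdot,t)$ is $K$-lower semicontinuous and $b$ is continuous. It is complete for the distance

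$$\rho'(\sigma_1,\sigma_2)=\sup_{A\times T}\|g_1-g_2\|+\sup_T\|b_1-b_2\|,$$

which we allow to be infinite. Let $\Sigma_c$ consist of the pairs with $g$ jointly continuous. For convex $A$, let $\Sigma_q$ consist of the pairs in $\Sigma$ for which every $g(\cdot,t)$ is *naturally quasi $K$-convex*: if $x\in[x_1,x_2]$, then $g(x,t)\le_K z$ for some $z\in[g(x_1,t),g(x_2,t)]$. Both sets are closed in $\Sigma$.

The feasible set is $F(\sigma)=\{x\in A: g(x,t)\le_K b(t)\ \forall t\in T\}$. If $\operatorname{int}K\neq\emptyset$, fix $k$ such that the closed unit ball centered at $k$ lies in $K$, and put $\sigma^s=(g,b+sk)$. Then $F(\sigma^s)$ increases with $s$, and

$$\rho'(\sigma,\sigma')\le s\ \Longrightarrow\ F(\sigma^{-s})\subset F(\sigma')\subset F(\sigma^s).\tag{2.1}$$

**Definition 2.2.** A closed set $\Sigma_0\subset\Sigma$ is *admissible* if either $A$ is compact, or $\operatorname{int}K\ne\emptyset$ and $\sigma^s\in\Sigma_0$ for all $\sigma\in\Sigma_0$ and $s\in\mathbb R$.

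From now on $\Sigma_0$ is admissible, $\Theta=\{\sigma\in\Sigma_0:F(\sigma)\ne\emptyset\}$ is nonempty, and $M=\mathcal F\times\Theta$ carries the sum distance $\rho$. The space of [11] is the case where $A$ is compact and convex and $\Sigma_0$ consists of the bounded members of $\Sigma_q$.

For $\pi=(f,\sigma)\in M$, $a\in A$ and $\varepsilon\ge0$, put

$$v_a(\pi)=\inf_{z\in F(\sigma)}p(f(z)-f(a)),\qquad \Gamma_\varepsilon(\pi)=\{x\in F(\sigma):v_x(\pi)\ge-\varepsilon\}.$$

Then $\Gamma(\pi):=\Gamma_0(\pi)$ is the weakly efficient set, and

$$|v_a(\pi)-v_{a'}(\pi)|\le|f(a)-f(a')|_e.\tag{2.2}$$

The *section* at $a\in F(\sigma)$ is $\Delta_\pi(a)=\{z\in F(\sigma):f(z)\le_C f(a)\}$. The *efficient set* $E(\pi)\subset\Gamma(\pi)$ consists of the $x\in F(\sigma)$ such that $f(x)\le_C f(z)$ for all $z\in\Delta_\pi(x)$. For pointed $C$ it is the Pareto set.

Semicontinuity of set-valued mappings is meant in the usual (Berge) sense, and $d_H$ denotes the Hausdorff distance. A property is *generic* if it holds on a dense $G_\delta$ subset of $M$.

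**Lemma 2.3** ([6])**.** *An upper semicontinuous mapping from a Baire space to the nonempty compact subsets of a metric space is lower semicontinuous at every point of a dense $G_\delta$ set.*

The next lemma is classical.

**Lemma 2.4.** (i) *If $A$ is $\sigma$-compact and $D\subset A$, the points of $D$ that have a compact neighborhood in $\overline D$ are dense in $D$.*

(ii) *If $A$ is not $\sigma$-compact, it has a nonempty closed subset $P$ in which no point has a compact relative neighborhood. If $A$ is also convex, one can take $P=A$.*

*Proof.* (i) Write $\overline D$ as a countable union of compact sets. By Baire's theorem, the union of their relative interiors is open and dense in $\overline D$.

(ii) Let $O$ be the union of all open sets that lie in a $\sigma$-compact set. By the Lindelöf property $O$ lies in such a set, and $P=A\setminus O$ is as required. If $A$ is convex and $a$ has a compact neighborhood $N$ in $A$, then the compact sets $A\cap(a+n(N-a))$, $n\in\mathbb N$, cover $A$. □

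As in scalar variational principles [2, 8], we perturb by bump functions. Let $\{x_i\}$ be a closed discrete subset of $A$. Inside any prescribed neighborhoods of the $x_i$ there are open sets $U_i\ni x_i$ forming a discrete family, that is, each point of $A$ has a neighborhood meeting at most one $U_i$. There are continuous $\varphi_i:A\to[0,1]$ that vanish off $U_i$ and equal $1$ on an open set $W_i\ni x_i$. We call $(U_i,W_i,\varphi_i)$ a *system of bumps*. For a bounded family $(u_i)$ in $Y$, the map $\sum_i\varphi_iu_i$ is continuous and has norm at most $\sup_i\|u_i\|$.

## 3 Feasible Sets and Existence of Dominating Antichains

In this section we localize feasible sets and solutions. We then prove the existence theorem on which Hausdorff stability rests.

**Lemma 3.1.** *The mapping $F$ has a closed graph. All sections and all sets $\Gamma_\varepsilon(\pi)$ are closed.*

*Proof.* The function $\operatorname{dist}(\cdot,-K)$ is $1$-Lipschitz and $K$-monotone. Hence $x\mapsto\operatorname{dist}(g(x,t)-b(t),-K)$ is lower semicontinuous. If $x_n\in F(\sigma_n)$, its value at $x_n$ is at most $\rho'(\sigma_n,\sigma)$. This gives the first assertion. The second follows from $C$-continuity and (2.2). □

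**Example 3.2.** Let $A=[0,1]$, $Y=Z=\mathbb R$, $C=K=\mathbb R_+$, $f(x)=-x$, $b=0$, $g=0$ and $g_n(x,t)=x/n$. The corresponding problems satisfy $\pi_n\to\pi$, but $F(\sigma_n)=\Gamma(\pi_n)=\{0\}$, while $F(\sigma)=A$ and $\Gamma(\pi)=\{1\}$. Thus $F$ need not be lower semicontinuous, nor $\Gamma$ upper semicontinuous, contrary to [11, Lemma 3.4 and Theorem 4.2]. We use no result of [11].

We shall refer to the following conditions.

- **(H1)** $A$ is compact.
- **(H2)** $\Lambda$ is norm compact.
- **(H3)** $\operatorname{int}K\neq\emptyset$, and $\Sigma_0=\Sigma$, or $\Sigma_0=\Sigma_c$, or $\Sigma_0=\Sigma_q$ with $(Z,K)=(\mathbb R,\mathbb R_+)$.

**Lemma 3.3.** *Assume one of (H1)–(H3), and let $\mathcal V\subset\Theta$ be nonempty and open. There is a nonempty $D\subset A$ with the following property. Let $\{x_i\}\subset D$ be nonempty, closed and discrete in $A$, and finite if (H1) or (H2) holds. Let $W_i\ni x_i$ and $\Omega\supset D$ be open. Then, for all $\sigma'$ in some nonempty open $\mathcal V'\subset\mathcal V$, the set $F(\sigma')$ meets every $W_i$ and lies in $\Omega$. If $A$ is not compact, it even lies in $D$.*

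*Proof.* If $A$ is compact, Lemma 3.1 shows that $\Theta$ is complete and $F$ is upper semicontinuous. By Lemma 2.3, $F$ is continuous at some $\sigma\in\mathcal V$. Take $D=F(\sigma)$.

Otherwise fix $\sigma=(g,b)\in\mathcal V$ and $r>0$ such that $\mathcal V$ contains the ball of $\Theta$ with center $\sigma$ and radius $r(1+2\|k\|)$. In each remaining case we arrange that $\{x_i\}\subset F(\sigma')\subset D$.

*Case 1: (H2) holds.* Put $D=\bigcup_{0\le s<r}F(\sigma^s)$. The finite set $\{x_i\}$ lies in $F(\sigma^{s_0})$ for some $s_0\in[0,r)$. By (2.1), a small ball around $\sigma^s$, with $s_0<s<r$, serves as $\mathcal V'$.

*Case 2: $\Sigma_0=\Sigma_c$.* The same set $D$ is now open, because $T$ is compact. Choose a continuous $\psi:A\to[0,1]$ equal to $1$ on $\{x_i\}$ and to $0$ off $D$. Let $\mathcal V'$ be the open ball of radius $r$ around $(g-2r\psi k,b)$. For $\sigma'\in\mathcal V'$ all $x_i$ are feasible. A feasible point with $\psi=0$ lies in $F(\sigma^s)$ for some $s<r$, so $F(\sigma')\subset D$.

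*Case 3: $\Sigma_0=\Sigma$, or $\Sigma_0=\Sigma_q$ with scalar constraints.* Put $D=F(\sigma)$. Let $\chi(x,t)=-1$ if $g(x,t)\le_Kb(t)$, and $\chi(x,t)=1$ otherwise. Each $\chi(\cdot,t)$ is lower semicontinuous, so $\sigma_1=(g+r\chi k,b)\in\Sigma$. In the scalar case the new function is, for each $t$, an increasing function of $g(\cdot,t)$, so quasiconvexity is preserved. Finally, $F(\sigma')=D$ whenever $\rho'(\sigma',\sigma_1)<r$. □

**Proposition 3.4.** *Every section $\Delta$ of $\pi$ meets $\Gamma_\varepsilon(\pi)$ for all $\varepsilon>0$. If $\Delta$ is compact, it meets $E(\pi)$.*

*Proof.* Choose $x\in\Delta$ with $p(f(x))<\inf_\Delta p\circ f+\varepsilon$. A feasible $z$ with $p(f(z)-f(x))<-\varepsilon$ would lie in $\Delta$ and satisfy $p(f(z))<p(f(x))-\varepsilon$. This is impossible, so $x\in\Gamma_\varepsilon(\pi)$.

If $\Delta$ is compact, each chain of sections contained in $\Delta$ has a common point, whose section lies in all of them. Zorn's lemma gives a minimal section $\Delta_\pi(x)\subset\Delta$, and then $x\in E(\pi)$. □

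**Definition 3.5.** A set $U\subset A$ is a *trap* for $\pi$ if it contains a section of $\pi$. When $A$ is $\sigma$-compact, this section is required to be compact.

Thus a trap meets $\Gamma_\varepsilon(\pi)$ for all $\varepsilon>0$, and it meets $E(\pi)$ if $A$ is $\sigma$-compact.

The next theorem is an analogue of the quasi-kernel theorem of Chvátal and Lovász [1] for finite digraphs. That theorem fails for infinite digraphs (see [3]), and we compensate by moving the points slightly. The chains in the proof resemble those in James's description of super-reflexivity [9].

**Theorem 3.6.** *Let $S\subset Y$ be nonempty, countable and norm bounded, and let $\delta>0$. There are $\eta>0$ and a countable family of pairs $(s_i,w_i)\in S\times Y$ such that*

(i) *$\|w_i-s_i\|\le\delta$ and $w_i\le_Cs_i$;*

(ii) *$p(w_i-w_j)\ge\eta$ and $|s_i-s_j|_e\ge\eta$ whenever $i\ne j$;*

(iii) *for each $s\in S$ there is $i$ with $p(w_i-s)\le-\eta$.*

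*Proof.* Put $\alpha=\min\{1,\delta/(1+2\|e\|)\}$. It suffices to obtain (ii) together with

$$\|w_i-s_i\|\le\alpha,\qquad w_i\le_Cs_i,\qquad \forall s\in S\ \exists i:\ p(w_i-s)\le\alpha.\tag{3.1}$$

Indeed, we can then replace $w_i$ by $w_i-2\alpha e$ and $\eta$ by $\min\{\eta,\alpha\}$.

Let $R\ge1$ bound the norms on $S$. Call $\mu_1,\dots,\mu_N\in C$ an *$(L,N)$-chain* if $p(\mu_j)\ge1$ for all $j$ and every sum of consecutive terms has norm at most $L$.

*Case 1: for every $L$ there is $N$ such that no $(L,N)$-chain exists.* Take such an $N$ for $L=2(2R+1)/\alpha$, and put $\eta=\min\{\alpha/(2N),1/(N\|e\|)\}$. Let $S_0$ be a maximal subset of $S$ with mutual $|\cdot|_e$-distances at least $\alpha/2$. For distinct $s,s'\in S_0$, write $s\to s'$ if $p(s'-s)<\eta$. In that event $p(s-s')\ge\alpha/2$.

A walk $s^0\to\dots\to s^N$ would give the $(L,N)$-chain

$$\mu_j=\tfrac2\alpha\,(s^{j-1}-s^j+\eta e).$$

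Hence from each point of $S_0$ we reach, in fewer than $N$ steps, a point with no outgoing arrow. Let $(s_i)$ list the points with no outgoing arrow, and put $w_i=s_i$. Then (ii) holds. By maximality of $S_0$, each $s\in S$ satisfies $p(s_i-s)\le N\eta+\alpha/2\le\alpha$ for some $i$. This is (3.1).

*Case 2: for some $L\ge1$ there are $(L,N)$-chains for all $N$.* Put

$$\theta=\alpha/L,\qquad\lambda=\alpha/(8R),\qquad\eta=\lambda\theta/8 .$$

Call $w\in Y$ *safe* if $p(s-w)\ge2\eta$ for all $s\in S$.

*Claim.* Let $w_1,\dots,w_n$ be safe, where $n\ge0$, and let $y\in S$. There are $s'\in S$ and a safe $w'\le_Cs'$ such that

$$\|w'-s'\|\le\alpha,\qquad p(s'-y)\le\alpha/2,\qquad p(w'-w_i)\ge\eta\quad(i\le n).$$

Choose integers $q\ge\max\{2,nL\theta/\eta\}$ and $J\ge2\lambda R/\eta$. Take an $(L,N)$-chain with $N=q^J$, and $\ell_j\in\Lambda$ with $\ell_j(\mu_j)\ge1$. Let $\Phi_m(s)$ be the $m$-th smallest of the numbers $\ell_1(s),\dots,\ell_N(s)$, counted with multiplicity, and put

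$$\gamma_m=\inf_{s\in S}\,[\,p(s-y)+\lambda\Phi_m(s)\,].$$

Since $\gamma_N-\gamma_1\le2\lambda R\le J\eta$, some $m\in\{1,q,\dots,q^{J-1}\}$ satisfies $\gamma_{qm}\le\gamma_m+\eta$. Hence we can choose $s'\in S$ such that, with $\beta=\Phi_{qm}(s')$,

$$p(s'-y)+\lambda\beta\le p(s-y)+\lambda\Phi_m(s)+2\eta\qquad\forall s\in S .$$

Taking $s=y$ gives $p(s'-y)\le2\lambda R+2\eta\le\alpha/2$. Sublinearity of $p$ gives

$$p(s-s')+\lambda(\Phi_m(s)-\beta)\ge-2\eta\qquad\forall s\in S.\tag{3.2}$$

Call an index $j$ *low* if $\ell_j(s')\le\beta$. There are at least $qm$ low indices. Split $\{1,\dots,N\}$ into $q$ intervals, each containing at least $m$ of them. Since $w_i$ is safe, there is $\xi_i\in\Lambda$ with $\xi_i(s'-w_i)\ge2\eta$. The numbers $\xi_i(\mu_j)$ are nonnegative, and their total sum is at most $nL$. So for one of the intervals, say $I$, the vector $\nu=\sum_{j\in I}\mu_j$ satisfies

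$$\xi_i(\nu)\le nL/q\le\eta/\theta\qquad(i\le n).$$

Put $w'=s'-\theta\nu$. Then $w'\le_Cs'$, $\|w'-s'\|\le\alpha$, and $p(w'-w_i)\ge\xi_i(w'-w_i)\ge\eta$.

To see that $w'$ is safe, let $s\in S$. If $p(s-s')\ge2\eta$, then $p(s-w')\ge2\eta$ by monotonicity. Otherwise (3.2) gives $\Phi_m(s)>\beta-4\eta/\lambda=\beta-\theta/2$. Fewer than $m$ indices satisfy $\ell_j(s)<\Phi_m(s)$, so some low $j\in I$ has $\ell_j(s)>\beta-\theta/2$. Since $\ell_j(\nu)\ge1$,

$$p(s-w')\ge\ell_j(s)-\ell_j(s')+\theta\ell_j(\nu)\ge\theta/2\ge2\eta .$$

This proves the Claim.

Now run through an enumeration of $S$. Suppose that $(s_i,w_i)$, $i\le n$, have been chosen when we reach $y$. If $p(w_i-y)\le\alpha$ for some $i\le n$, do nothing. Otherwise add the pair $(s',w')$ given by the Claim. Then $p(w'-y)\le\alpha/2$, and for $i\le n$,

$$\min\{p(w_i-w'),\,p(s_i-s')\}\ge p(w_i-s')\ge p(w_i-y)-p(s'-y)>\alpha/2\ge\eta .$$

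The resulting family satisfies (ii) and (3.1). □

## 4 Generic Stability of the Solution Mappings

In this section we prove the two stability theorems and then examine the necessity of their hypotheses.

**Lemma 4.1.** *$M$ is a Baire space.*

*Proof.* If $A$ is compact, $M$ is complete by Lemma 3.1. Otherwise, let $\Theta'$ consist of the $\sigma\in\Sigma_0$ with $F(\sigma^{-s})\neq\emptyset$ for some $s>0$. This set is dense in $\Theta$, and it is open in $\Sigma_0$ by (2.1). So $\mathcal F\times\Theta'$ is a dense, completely metrizable subspace of $M$. □

**Theorem 4.2.** *Let $\Sigma_0$ be admissible and assume one of (H1)–(H3). There is a dense $G_\delta$ set $G\subset M$ such that, for every $\pi\in G$ and every sequence $\pi_n\to\pi$ in $M$:*

(i) *$\Gamma(\pi)\ne\emptyset$, and $d_H(\Gamma_{\varepsilon_n}(\pi_n),\Gamma(\pi))\to0$ whenever $0<\varepsilon_n\to0$;*

(ii) *if $A$ is $\sigma$-compact, then $d_H(\Gamma(\pi_n),\Gamma(\pi))\to0$ and $d_H(E(\pi_n),\Gamma(\pi))\to0$;*

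(iii) *under (H1) or (H2), $\Gamma(\pi)$ is compact.*

*Proof.* Call an open set $\mathcal W\subset M$ *$m$-good* if there are $\varepsilon>0$ and sets $U_i\subset A$ of diameter at most $1/m$ such that, for every $\pi'\in\mathcal W$,

$$\text{each }U_i\text{ is a trap for }\pi'\quad\text{and}\quad\Gamma_\varepsilon(\pi')\subset\textstyle\bigcup_iU_i .$$

Under (H1) or (H2) we require the family $(U_i)$ to be finite. Let $O_m$ be the union of all $m$-good sets.

*Step 1: $O_m$ is dense.* Fix $f\in\mathcal F$, $\delta>0$ and a nonempty open $\mathcal V\subset\Theta$. Take $D$ from Lemma 3.3 and a countable dense set $D_1\subset D$. If $A$ is $\sigma$-compact, use Lemma 2.4 to choose $D_1$ among the points with a compact neighborhood in $\overline D$.

Apply Theorem 3.6 to $S=f(D_1)$, write $s_i=f(x_i)$ with $x_i\in D_1$, and put $\tau=\eta/10$. Since $|s_i-s_j|_e\ge\eta$ for $i\neq j$, the set $\{x_i\}$ is closed and discrete. Under (H1) or (H2) it is finite, because $f(A)$ is then totally bounded for $|\cdot|_e$. For (H2) this is the Arzelà–Ascoli theorem on $\Lambda$. By Theorem 3.6(iii) and the density of $D_1$, the open set

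$$\Omega=\{z\in A:\ p(w_j-f(z))<-5\tau\text{ for some }j\}$$

contains $D$.

Take a system of bumps at $\{x_i\}$ with $\operatorname{diam}U_i\le1/m$ and $|f-s_i|_e<\tau$ on $U_i$. If $A$ is $\sigma$-compact, also make $\overline{U_i}\cap\overline D$ compact. Put

$$f_1=f+\sum_i\varphi_i\,(w_i-s_i),$$

so that $\|f_1-f\|_\infty\le\delta$. Let $\mathcal V'$ be given by Lemma 3.3. We show that $\{f':\|f'-f_1\|_\infty<\tau\}\times\mathcal V'$ is $m$-good.

Let $\pi'=(f',\sigma')$ lie in this set, and pick $a_i\in F(\sigma')\cap W_i$. Using $w_j\le_Cs_j$ in the second line, we have

$$\begin{aligned}
|f'(a_i)-w_i|_e&<2\tau,\\
p(w_j-f'(z))&<2\tau&&\text{if }z\in U_j,\\
p(w_j-f'(z))&<-4\tau\ \text{ for some }j&&\text{if }z\in F(\sigma')\setminus\textstyle\bigcup_iU_i .
\end{aligned}$$

In the last case $p(f'(a_j)-f'(z))<-2\tau$. Hence $\Gamma_{2\tau}(\pi')\subset\bigcup_iU_i$.

Now let $z\in\Delta_{\pi'}(a_i)$, so that $p(f'(z)-w_i)<2\tau$. If $z$ lay in none of the sets $U_j$, we would get $p(w_j-w_i)<0$ for some $j$, which is impossible. So $z\in U_j$ for some $j$. Then $p(w_j-w_i)<4\tau<\eta$, which forces $j=i$. Thus $\Delta_{\pi'}(a_i)\subset U_i$. If $A$ is $\sigma$-compact, this closed section is compact, since either $A$ is compact or the section lies in $\overline{U_i}\cap\overline D$.

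*Step 2: $G=\bigcap_mO_m$ has the stated properties.* It is a dense $G_\delta$ set by Lemma 4.1. Let $\pi\in G$. For each $m$ take an $m$-good set $\mathcal W_m\ni\pi$, with constant $\epsilon_m$, and let $H_m$ be the union of its traps. By Proposition 3.4,

$$d_H(\Gamma_\varepsilon(\pi'),H_m)\le1/m\qquad(\pi'\in\mathcal W_m,\ 0<\varepsilon\le\epsilon_m).\tag{4.1}$$

If $A$ is $\sigma$-compact, the same bound holds for $\Gamma(\pi')$ and $E(\pi')$.

By (4.1), the nonempty closed sets $\Gamma_{1/n}(\pi)$ form a decreasing $d_H$-Cauchy sequence. As $A$ is complete, their intersection $\Gamma(\pi)$ is nonempty and is their $d_H$-limit. Hence $d_H(\Gamma(\pi),H_m)\le1/m$ for all $m$, and (i) and (ii) follow. If the families of traps are finite, the closed set $\Gamma(\pi)$ is totally bounded, which gives (iii). □

**Definition 4.3** ([11])**.** A problem $\pi$ is *essential* if $\Gamma$ is lower semicontinuous at $\pi$. It is *stable* if $\Gamma$ is both upper and lower semicontinuous at $\pi$.

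The next theorem needs none of (H1)–(H3). Convergence of sets in it is in the sense of Painlevé–Kuratowski.

**Theorem 4.4.** *For every admissible $\Sigma_0$ there is a dense $G_\delta$ set $G\subset M$ such that, for every $\pi\in G$ and every sequence $\pi_n\to\pi$ in $M$:*

(i) *$\Gamma(\pi)\ne\emptyset$, and $\Gamma_{\varepsilon_n}(\pi_n)\to\Gamma(\pi)$ whenever $0<\varepsilon_n\to0$;*

(ii) *if $A$ is $\sigma$-compact, then $\Gamma(\pi_n)\to\Gamma(\pi)$ and $E(\pi_n)\to\Gamma(\pi)$. In particular, $\pi$ is essential and $\Gamma(\pi)=\overline{E(\pi)}$.*

*Proof.* For compact $A$ apply Theorem 4.2. So assume that $\operatorname{int}K\ne\emptyset$ and $\Sigma_0$ is invariant under the shifts.

*Step 1: generic continuity of the functions $v_a$.* Fix $a\in A$ and $(f,\sigma)\in M$. If $\rho(\pi',(f,\sigma^s))\le r<s$, then (2.1) gives

$$v_a(f,\sigma^{s+r})-2r\le v_a(\pi')\le v_a(f,\sigma^{s-r})+2r .$$

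So $v_a$ is continuous at $(f,\sigma^s)$ whenever $s>0$ is a continuity point of the monotone function $s\mapsto v_a(f,\sigma^s)$. The continuity points of $v_a$ therefore form a dense $G_\delta$ set. Let $G_0$ be the intersection of these sets over a countable dense set of points $a$. By (2.2), for $\pi=(f,\sigma)$,

$$|v_a(\pi')-v_{a'}(\pi')|\le|f(a)-f(a')|_e+2\rho(\pi,\pi').\tag{4.2}$$

Hence every $v_a$, $a\in A$, is continuous at every $\pi\in G_0$.

Suppose that $\pi_n\to\pi\in G_0$, $0\le\varepsilon_n\to0$, $x_n\in\Gamma_{\varepsilon_n}(\pi_n)$ and $x_n\to x$. Then $x$ is feasible by Lemma 3.1, and (4.2) gives $v_x(\pi)=\lim v_x(\pi_n)\ge0$. So all the upper limits in (i) and (ii) lie in $\Gamma(\pi)$.

*Step 2: generic existence of small traps.* Let $\mathcal U$ be a countable base of $A$ with $A\in\mathcal U$. For $U\in\mathcal U$, let $\mathcal R(U)$ be the interior of the set of problems for which $U$ is a trap. Let $\mathcal R_m(U)$ be the union of the sets $\mathcal R(U')$ with $U'\in\mathcal U$, $\overline{U'}\subset U$ and $\operatorname{diam}U'\le1/m$. Boundaries of open sets are nowhere dense, so

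$$G=G_0\setminus\bigcup_{U,m}\partial\mathcal R_m(U)$$

is a dense $G_\delta$ set. We claim:

$$\text{if }\pi\in G\text{ and }U\in\mathcal U\text{ meets }\Gamma_\varepsilon(\pi)\text{ for all }\varepsilon>0,\text{ then }\pi\in\mathcal R_m(U)\text{ for all }m.\tag{4.3}$$

It suffices to show that $\pi=(f,\sigma)$ lies in the closure of $\mathcal R_m(U)$. Fix $\varepsilon>0$ and $a\in U\cap\Gamma_\varepsilon(\pi)$. By Step 1 there is $r\in(0,\varepsilon)$ with $v_a(f,\sigma^r)>-2\varepsilon$. Put $D=\bigcup_{0\le s<r}F(\sigma^s)$.

Choose $x\in D\cap U$ with $|f(x)-f(a)|_e<\varepsilon$, and $U'\in\mathcal U$ with $x\in U'$, $\overline{U'}\subset U$ and $\operatorname{diam}U'\le1/m$. If $A$ is $\sigma$-compact, Lemma 2.4 lets us choose them so that $\overline{U'}\cap\overline D$ is compact. We have $p(f(z)-f(x))>-3\varepsilon$ for $z\in D$.

Put $f_1=f-5\varepsilon\varphi e$, where $\varphi:A\to[0,1]$ is continuous, $\varphi(x)=1$, and $\varphi=0$ off $U'$. Choose $0\le s_0<s<r$ with $x\in F(\sigma^{s_0})$. For all $\pi'=(f',\sigma')$ close enough to $(f_1,\sigma^s)$, we have $x\in F(\sigma')\subset D$ and

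$$p(f'(z)-f'(x))>-3\varepsilon+5\varepsilon-2\varepsilon=0\qquad(z\in D\setminus U').$$

So $\Delta_{\pi'}(x)\subset U'\cap D$, and $U'$ is a trap for $\pi'$. Thus $(f_1,\sigma^s)\in\mathcal R_m(U)$. Its distance from $\pi$ is at most $(5\|e\|+\|k\|)\varepsilon$, which proves (4.3).

*Step 3: conclusion.* Let $\pi\in G$. Start with $U_0=A$ and apply Proposition 3.4 and (4.3) repeatedly. We get traps $U_m\in\mathcal U$ for $\pi$ with $\overline{U_m}\subset U_{m-1}$ and $\operatorname{diam}U_m\le1/m$. By completeness they have a common point. It lies in every closed set $\Gamma_\varepsilon(\pi)$, $\varepsilon>0$, hence in $\Gamma(\pi)$.

Finally, if $U\in\mathcal U$ meets $\Gamma(\pi)$, then by (4.3) it is a trap for all problems near $\pi$. By Proposition 3.4, $\Gamma(\pi)$ lies in all the lower limits in (i) and (ii). □

We turn to the converses. The pair $(0,k)$ denotes the constraint $g=0$, $b=k$. Its feasible set, and that of every constraint within distance $1$ of it, is $A$.

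**Theorem 4.5.** *Let $Y$ be separable and $\operatorname{int}K\ne\emptyset$. Suppose that $\Sigma_0=\Sigma$ and $K\ne Z$, or that $A$ is convex and the admissible class $\Sigma_0$ contains $(0,k)$. The following are equivalent:*

(a) *$A$ is $\sigma$-compact;*

(b) *a generic problem is essential;*

(c) *the essential problems with $\Gamma(\pi)\ne\emptyset$ are dense in $M$.*

*Proof.* Theorem 4.4 and Lemma 4.1 give (a)⇒(b)⇒(c). Suppose that (a) fails, and take $P$ from Lemma 2.4(ii). Then $F\equiv P$ on a nonempty open set $\mathcal V\subset\Theta$. In the convex case take $P=A$ and a neighborhood of $(0,k)$. In the other case take a neighborhood of $(g,0)$, where $g=-k$ on $P$ and $g=k$ off $P$.

We show that problems without weakly efficient solutions are dense in $\mathcal F\times\mathcal V$. This contradicts (c), because all problems near a solvable essential problem are solvable.

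Fix $f\in\mathcal F$ and $\tau>0$. Choose a maximal family $(x_i)$ in $P$ with $|f(x_i)-f(x_j)|_e\ge\tau$ for $i\neq j$. The sets $P_i=\{x\in P:|f(x)-f(x_i)|_e<\tau/3\}$ are open in $P$ and form a discrete family in $A$. Cover $Y$ by countably many sets of norm diameter at most $\tau$. By Baire's theorem, $f$ maps into one of them a subset of $P_i$ whose closure has interior points in $P$. That closure is not compact. Hence $P_i$ contains distinct points $a_{i,m}$, $m\ge1$, with no cluster point in $A$, such that

$$\|f(a_{i,m})-y_i\|\le\tau,\qquad\text{where }y_i=f(a_{i,1}).$$

The set of all $a_{i,m}$ is closed and discrete.

Put $t_m=(4-1/m)\tau$ and $u_{i,m}=y_i-t_me-f(a_{i,m})$. Then $u_{i,m}\in-C$ and $\|u_{i,m}\|\le(1+4\|e\|)\tau$. Take a system of bumps at the points $a_{i,m}$ with $|f-f(a_{i,m})|_e<t_{m+1}-t_m$ on $U_{i,m}$. Put $f'=f+\sum\varphi_{i,m}u_{i,m}$, so that $f'(a_{i,m})=y_i-t_me$.

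If $z\in U_{i,m}$, then $f(z)+u_{i,m}\le_Cf'(z)$, and therefore

$$p(f'(a_{i,m+1})-f'(z))\le p(f(a_{i,m})-f(z))-(t_{m+1}-t_m)<0 .$$

Any other $z\in P$ has $f'(z)=f(z)$ and $|f(z)-y_i|_e<2\tau$ for some $i$. Then $p(f'(a_{i,1})-f'(z))<-\tau$. Thus $\Gamma(f',\sigma)=\emptyset$ for all $\sigma\in\mathcal V$. Since $\tau$ is arbitrary, the proof is complete. □

**Theorem 4.6.** *Let $A$ be connected and noncompact, let $\operatorname{int}K\neq\emptyset$, and let $(0,k)\in\Sigma_0$. If $\Lambda$ is not norm compact, then $\Gamma$ fails to be upper semicontinuous at every point of some nonempty open subset of $M$.*

*Proof.* The set $\Lambda$ is bounded but not totally bounded. So there are $c\in(0,1)$ and $\ell_n\in\Lambda$ such that each $\ell_n$ has distance greater than $c$ from the span of its predecessors. By duality, there are $y_n$ with $\|y_n\|\le1$, $\ell_n(y_n)>c$, and $\ell_j(y_n)=0$ for $j<n$. By Ramsey's theorem, we may pass to a subsequence for which all $\ell_n(y_j)$, $j<n$, lie in one interval of length $c/2$. Put $w_i=y_{2i}-y_{2i+1}-3e$. Then $p(w_i)\le-1$, and evaluation at $\ell_{2j}$ gives

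$$p(w_j-w_i)>c/2\qquad(i\ne j).$$

Take a system of bumps at an infinite closed discrete set $\{a_1,a_2,\dots\}$, and put $f_0=\sum_i\varphi_iw_i$. Let $\pi=(f,\sigma)$ be within $c/4$ of $(f_0,(0,k))$. Then $F(\sigma)=A$. Comparison with $a_1$ gives $v_z(\pi)<-1/2$ for $z\notin\bigcup_jU_j$. If $z\notin U_i$, then $w_j\le_Cf_0(z)$ for some $j\ne i$, and so $p(f(z)-f(a_i))>0$. Hence $\Delta_\pi(a_i)\subset U_i$.

Let $i\ge2$. By Proposition 3.4, the open set $\{x\in U_i:v_x(\pi)>-1/i\}$ is nonempty. It is not all of $A$, so by connectedness it has a boundary point $x_i$. As $v_{x_i}(\pi)\ge-1/i$, this point lies in some $U_j$, necessarily in $U_i$. Hence $v_{x_i}(\pi)=-1/i$.

Thus $V=A\setminus\{x_i:i\ge2\}$ is an open set containing $\Gamma(\pi)$. Put

$$f_i(z)=f(z)+\max\{0,-p(f(z)-f(x_i))\}\,e .$$

Then $\|f_i-f\|_\infty\le\|e\|/i$ and $x_i\in\Gamma(f_i,\sigma)\setminus V$. So $\Gamma$ is not upper semicontinuous at $\pi$. □

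**Corollary 4.7.** *Let $A$ be convex, $Y$ separable and $\operatorname{int}K\neq\emptyset$. Let $\Sigma_0$ be an admissible class containing $(0,k)$, for instance $\Sigma_q$ or the set of its bounded members. Then:*

(i) *a generic problem is essential if and only if $A$ is $\sigma$-compact;*

(ii) *a generic problem is stable if and only if either $A$ is compact, or $A$ is $\sigma$-compact and $\Lambda$ is norm compact.*

*Proof.* Part (i) is Theorem 4.5. Necessity in (ii) follows from (i) and Theorem 4.6. Sufficiency follows from Theorem 4.2(ii) and (iii), because Hausdorff continuity at a point with compact value implies continuity. □

**Remark 4.8.** These results improve [11, Theorem 4.8 and Corollary 4.9] in four respects.

1. For essentiality, compactness of $A$ is relaxed to $\sigma$-compactness. This admits every closed subset of $\mathbb R^n$, and also spaces that are not locally compact, such as the union of the coordinate axes of $\ell^2$. Under the assumptions of Corollary 4.7, the exact range of both statements of [11] is determined.
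2. The constraints need not be bounded, nor convex in any sense.
3. The conclusions cover efficient and approximate solutions. Under (H3) they hold in the Hausdorff distance, even where Theorem 4.6 rules out generic upper semicontinuity.
4. For compact $A$, the cone $K$ and the closed class $\Sigma_0$ are arbitrary. So Theorem 4.2 also proves the two statements of [11] without the steps contradicted by Example 3.2.

The last example concerns the remaining hypotheses.

**Example 4.9.** Let $A$ be a dense subset of $(0,1)$, equipped with the discrete metric. Let $T$ be a singleton, $Z=\mathbb R$, $g(x,t)=x$ and $\Sigma_0=\{(g,b):b\in\mathbb R\}$. Let $Y=\ell^\infty(A)$ with its positive cone, and $f_0(x)=-\mathbf 1_{\{x\}}$. If $\|f-f_0\|_\infty<1/2$, then $\Gamma(f,\sigma)=F(\sigma)$. Consider such $f$, and $0<b<1$.

(a) If $A$ is countable and $K=\mathbb R_+$, different values of $b$ give solution sets at Hausdorff distance $1$. So Theorem 4.2 fails if (H1)–(H3) are simply omitted.

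(b) If $A$ is countable and $K=\{0\}$, the solution set is $\{b\}$ for $b\in A$, and none of these problems is essential. So the condition $\operatorname{int}K\ne\emptyset$ cannot be omitted for noncompact $A$.

(c) If $A=(0,1)$ and $K=\mathbb R_+$, the isolated solution $b$ is lost whenever the right-hand side decreases. So Theorem 4.4(i) fails without separability of $A$.
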